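\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\Z}{\mathbf{Z}}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Non-identification of homophily and preferential recruitment\\ by a single change of trait}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Respondent-driven sampling (RDS) records who recruited whom, but leaves the other social ties of respondents unseen. Crawford, Aronow, Zeng, and Li proved that, apart from degenerate cases, such data determine neither homophily nor preferential recruitment. Their proof uses a separate construction for each parameter. In this paper, we obtain both conclusions by changing the trait of one unsampled person in one fixed network. No edge is moved, and neither difference has to be evaluated: each parameter is a sum, and the change pushes its terms in one direction. The argument needs a weaker hypothesis for homophily than the original does. The same network also gives the sharp bounds for preferential recruitment in closed form.
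\\[1em]
\textbf{Keywords:} hidden population, homophily, partial identification, respondent-driven sampling, social network
\end{abstract}

\section{Introduction}

Many populations of concern in public health have no sampling frame, and their members are most easily reached through one another. In respondent-driven sampling (RDS), a few initial subjects pass coupons to acquaintances, who enroll and receive coupons in turn \citep{Heckathorn1997}. Recruits often resemble their recruiters. This may be because acquaintances tend to be alike, which is \emph{homophily}, or because recruiters favor the acquaintances who are like them, which is \emph{preferential recruitment}. Both mechanisms affect estimates of prevalence \citep{Gile2010,Tomas2011}, so investigators would like to measure them separately.

\citet{Crawford2015} showed that the usual data do not allow this. Say that a respondent has a \emph{pendant edge} if he or she has a tie along which no recruitment took place. Their main result has two parts (Propositions 4 and 5 of the arXiv version, to which all our comparisons refer). Homophily is not point identified if two respondents with different traits have pendant edges. Preferential recruitment is not point identified if someone who made a recruitment has a pendant edge. \citet{Yauck2020} examine the first conclusion by simulation, but we know of no proof other than the original one.

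That proof is elementary, and consists of two separate arguments. For preferential recruitment, \citet{Crawford2015} change the trait of an unsampled vertex that has one neighbor. For homophily, which is a correlation coefficient, such a change can disturb the denominator as well as the numerator. There they instead take two unsampled vertices with prescribed traits, exchange two edges, observe that two means and two standard deviations are preserved, and expand the difference of the two covariances.

In this paper, we show that the edge exchange and the calculation that goes with it can be dropped. The change of trait, which we take from \citet{Crawford2015}, settles homophily too, provided it is made next to a respondent from the \emph{smaller} trait group. This choice is the new step. It works because of a monotonicity of the correlation between binary variables, known in a more general form as strong monotonicity \citep{Gosgens2021}. The case we need is visible as soon as one variable is standardized, so our proofs invoke no outside result. After giving the definitions and the main proposition, we derive explicit bounds for preferential recruitment by worst-case imputation, in the manner of \citet{Manski2003}, and compare them with published numerical bounds.

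\section{Preliminaries}

\subsection{Assumptions}

The model is that of \citet{Crawford2015}, which builds on \citet{Crawford2014}.
\begin{assumption}
The population is the vertex set of a finite simple undirected graph $G$, and each vertex $i$ has a trait $Z_i\in\{0,1\}$.
\end{assumption}
\begin{assumption}
Each respondent enters the study once, either as a seed or as the recruit of a neighbor in $G$ who entered earlier.
\end{assumption}

\subsection{Observed and unobserved data}

Let $V_R$ be the set of $n$ respondents and $M\subseteq V_R$ the set of seeds. Write $r_j$ for the recruiter of $j\in V_R\setminus M$. The \emph{recruitment graph} $G_R$ on $V_R$ joins each such $j$ to $r_j$. The data consist of these recruitments, together with the trait $Z_i$, entry time $t_i$, and degree $d_i$ in $G$ of every respondent. If $d_i^r$ is the degree of $i$ in $G_R$, then $i$ has
\[ k_i=d_i-d_i^r \]
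pendant edges.

\begin{defn}[Subgraphs around the sample]
The recruitment-induced subgraph $G_S$ is the subgraph of $G$ induced by $V_R$. The augmented subgraph $G_{SU}=(V_{SU},E_{SU})$ consists of the respondents, their unsampled neighbors, and all edges of $G$ that meet $V_R$. Its vector of traits is $\Z_{SU}$.
\end{defn}

\section{Inferential targets}

\subsection{Homophily}

A \emph{dyad} is an unordered pair of distinct vertices of $V_{SU}$, at least one of which is a respondent. It is \emph{like} if its two traits agree, and \emph{unlike} otherwise.
\begin{defn}[Homophily]
The homophily $h$ is the Pearson correlation, over all dyads, between the indicator of being an edge and the indicator of being like. It is defined when neither indicator is constant.
\end{defn}
\noindent Let $D$ be the number of dyads, $q$ the fraction that are like, and $\sigma$ the standard deviation of the edge indicator. Subtracting $q$ from the like indicator and dividing by $\sqrt{q(1-q)}$ gives each dyad $e$ the standard score
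\[
x_e=\begin{cases} w & \text{if $e$ is like,}\\ -1/w & \text{if $e$ is unlike,}\end{cases}
\qquad\text{where } w=\sqrt{\frac{1-q}{q}} .
\]
The scores sum to zero, so the edge indicator need not be centered, and
\begin{equation}
h=\frac{1}{D\sigma}\sum_{e\in E_{SU}}x_e .
\label{eq:h}
\end{equation}
The factor $D\sigma$ does not depend on the traits.\footnote{The normalizing constant in equation (2) of \citet{Crawford2015} counts unordered pairs, and we read their sums accordingly. If pairs of respondents are instead counted twice throughout, then \eqref{eq:h} holds with those multiplicities and our proof is unchanged.}

\subsection{Preferential recruitment}

For a non-seed respondent $j$, let $S_j$ be the set of neighbors of $r_j$ who have not entered the study before time $t_j$. It contains $j$ and every unsampled neighbor of $r_j$. Let $f_j$ be the fraction of $S_j$ with trait $Z_{r_j}$, and let $Y_j$ be the indicator that $Z_j=Z_{r_j}$.
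\begin{defn}[Preferential recruitment]
When there is at least one recruitment, the preferential recruitment is
\begin{equation}
p=\frac{1}{n-|M|}\sum_{j\in V_R\setminus M}(Y_j-f_j).
\label{eq:p}
\end{equation}
\end{defn}

\section{Identification}

A parameter is determined by the data when all networks that could have produced the data agree on its value.
\begin{defn}[Compatibility and identification]
A candidate $(G_{SU},\Z_{SU})$ is compatible with the data if it contains $G_R$, gives each respondent the observed trait and degree, and joins each unsampled vertex to some respondent. A quantity is point identified if it has the same value on all compatible pairs for which it is defined. The identification region of $h$ or $p$ is the smallest interval containing its values on these pairs.
\end{defn}
\noindent As in \citet{Crawford2015}, the size of the population is not part of the data. One compatible graph will be enough for our main result.
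\begin{defn}[Leaf completion]
The leaf completion $L$ is obtained from $G_R$ by attaching $k_i$ new vertices of degree one to each respondent $i$. We call these the leaves of $i$.
\end{defn}
\noindent Every respondent $i$ has degree $d_i$ in $L$, so $L$ is compatible whatever traits its leaves receive.

For completeness we begin with the subgraphs themselves. Nothing later depends on this statement.
\begin{prop}\label{prop:graph}
If two respondents have pendant edges, then $G_{SU}$ is not point identified. The graph $G_S$ fails to be point identified exactly when two respondents with pendant edges are non-adjacent in $G_R$.
\end{prop}
\noindent This is Proposition 3 of \citet{Crawford2015}, with a non-adjacency condition added for $G_S$. The condition is needed: in a sample of one seed and one recruit, $G_S$ is a single edge whatever the degrees are.

We now state the main result.
\begin{prop}\label{prop:main}
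Let $i$ be a respondent with a pendant edge.
\begin{enumerate}
\item[(a)] If at most half of the respondents have trait $Z_i$, then $h$ is not point identified.
\item[(b)] If $i$ recruited someone, then $p$ is not point identified.
\end{enumerate}
In particular, $h$ is not point identified if two respondents with different traits have pendant edges.
\end{prop}
\noindent The last sentence is Proposition 4 of \citet{Crawford2015}, and part (b) is their Proposition 5. Part (a) also covers samples that their Proposition 4 does not, since it asks for only one pendant edge. All proofs are collected in the Appendix.

\section{Explicit extrema of $p$}

\citet{Crawford2015} search for the endpoints of the identification regions by simulated annealing. For $p$, both endpoints are attained on $L$. Given a non-seed respondent $j$, let $c_j$ be the number of people recruited by $r_j$ at time $t_j$ or later, and let $s_j$ be the number of these who have trait $Z_{r_j}$. Both counts are observed.
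\begin{prop}\label{prop:bounds}
If $n>|M|$, the identification region of $p$ is $[p_{\max}-W,\ p_{\max}]$, where
\[
p_{\max}=\frac{1}{n-|M|}\sum_{j\in V_R\setminus M}\left(Y_j-\frac{s_j}{c_j+k_{r_j}}\right),
\qquad
W=\frac{1}{n-|M|}\sum_{j\in V_R\setminus M}\frac{k_{r_j}}{c_j+k_{r_j}} .
\]
\end{prop}
\noindent The width $W$ is zero when nobody who made a recruitment has a pendant edge. The sufficient condition in Proposition \ref{prop:main}(b) is therefore also necessary.

\section{Application: the published Hartford intervals}

The formula for $W$ involves no traits, so all binary traits measured in one study have identification regions for $p$ of the same width. Table \ref{tab:widths} compares this prediction with the intervals computed by \citet[Table 2]{Crawford2015} for 527 people who inject drugs in Hartford, Connecticut. The three widths agree to within the rounding of the endpoints. We use only the published intervals, and have not reanalyzed the data.

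\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Trait & Published interval for $p$ & Width\\
\hline
Gender & $(-0.190,\ 0.534)$ & $0.724$\\
Crack use & $(-0.272,\ 0.453)$ & $0.725$\\
Homelessness & $(-0.221,\ 0.504)$ & $0.725$\\
\hline
\end{tabular}
\caption{Intervals found by simulated annealing in the Hartford study, and their widths. Gender was binary for all but one subject.}
\label{tab:widths}
\end{table}

\section{Discussion}

The two configurations in the proof of Proposition \ref{prop:main} share every edge, and every trait but one. Learning all the missing ties would therefore not always be enough to determine $h$ or $p$. Information on the traits of unrecruited contacts, of the kind used by \citet{Beaudry2020}, is also needed.

The choice of the smaller group matters to the argument, because turning an unlike edge into a like one can otherwise \emph{lower} homophily. Suppose a seed with trait 1 recruits four people with trait 0, and one of the four has the only pendant edge. Changing the trait of the leaf from 1 to 0 takes $h$ from $-\sqrt7/4\approx-0.66$ to $-0.70$. We do not claim that the condition in part (a) is necessary for non-identification. Nor do we give formulas for the extrema of $h$, or revisit the convergence of the annealing algorithm used to find them.

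\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
We use the modifications of \citet{Crawford2015}, starting from $L$. Let $i\neq j$ have pendant edges, and choose a leaf of each. Merging the two leaves gives a compatible graph with fewer vertices than $L$. If $i$ and $j$ are non-adjacent in $G_R$, replacing the two leaves by the edge $\{i,j\}$ gives a compatible graph with a different $G_S$. Conversely, an edge of $G_S$ outside $G_R$ joins two respondents who have pendant edges and are non-adjacent in $G_R$. Without such a pair, $G_S=G_R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $u$ be a leaf of $i$ in $L$, fix the traits of the other leaves arbitrarily, and change $Z_u$ from $1-Z_i$ to $Z_i$. Both configurations are compatible. The edge $\{i,u\}$ turns from unlike to like, and every other edge stays as it was.

(a) Some respondent $v$ has $Z_v\neq Z_i$. In both configurations $\{i,u\}$ is an edge and $\{v,u\}$ is not, $\{i,v\}$ is unlike, and $u$ agrees with one of $i$ and $v$. So $h$ is defined in both.

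The dyads containing $u$ pair it with the $n$ respondents. At least half of them are like before the change and at most half after it, so $q$ does not increase. Hence neither $w$ nor $-1/w$ decreases. No term of \eqref{eq:h} decreases, then, and the term for $\{i,u\}$ passes from negative to positive. Thus $h$ strictly increases.

(b) The sets $S_j$ do not change, and $u\in S_j$ exactly when $r_j=i$. So $f_j$ rises for each recruit $j$ of $i$, and is unchanged for every other $j$. By \eqref{eq:p}, $p$ strictly decreases.

The last assertion follows from (a), since one of two different traits is held by at most half of the respondents.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
In any compatible graph, $S_j$ consists of the $c_j$ people recruited by $r_j$ from time $t_j$ onward and at most $k_{r_j}$ others. At least $s_j$ of its members have trait $Z_{r_j}$, and at least $c_j-s_j$ do not. Therefore
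\[
\frac{s_j}{c_j+k_{r_j}}\ \le\ f_j\ \le\ 1-\frac{c_j-s_j}{c_j+k_{r_j}}=\frac{s_j+k_{r_j}}{c_j+k_{r_j}} .
\]
On $L$, the lower bound is attained for all $j$ at once when every leaf disagrees with its neighbor, and the upper bound when every leaf agrees with its neighbor. Substituting in \eqref{eq:p} gives the two endpoints.
\end{proof}

\end{document}
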